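# DriftSFL: Client Drift as Supervision on Unlabeled and Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-supervised split federated learning, a server holds a few labels while non-IID clients train on their own pseudo-labels. The resulting client drift is usually treated as an error. We show that, under label skew, it is a supervised gradient computed from the true labels that no client has. For a teacher–student protocol whose bias adapts faster than its weights, the drift of one round equals $\rho\Gamma$ supervised steps, for every smooth network and all class distributions. Here $\rho$ measures the skew, and $\Gamma$ is an explicit function of the hyperparameters that becomes positive at a critical number of local steps. For linear bottom models without augmentation, this sign decides the outcome. From almost every initialization, label-free training recovers the fully supervised least-squares features when $\rho\Gamma>0$, and removes all correlation with the labels when $\rho\Gamma<0$. For hard pseudo-labels, we prove a dimension-free rate that improves with the number of local steps. When the model can represent the class posteriors, $O(M/\varepsilon^2)$ labels give excess error $\varepsilon$ on $M$ classes, whereas any method using only pooled data can need $\Omega(d/\varepsilon^2)$ labels in dimension $d$.

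## I. Introduction

Federated Learning (FL) [1] trains a model on data that stay with the clients. Split Federated Learning (SFL) [2] leaves only a bottom model on each client and sends its features to a Parameter Server (PS). In many applications the PS has a small labeled set, while the clients hold unlabeled data with different class proportions.

Xu *et al.* [3] address this setting with SemiSFL. Each round consists of $K_s$ supervised steps on the PS and $K_u$ pseudo-labeling steps on the clients. Each client maintains an Exponential Moving Average (EMA) teacher, and the PS regularizes features across clients. Their experiments show that accuracy falls as the skew grows, and that the choice of $K_s$ matters greatly when labels are scarce.

Existing theory leaves two questions open. First, what does drift do to the classifier? The bound in [3] concerns the gradient of a pseudo-label objective, has a floor that increases with $K_u$, and does not involve the skew. Second, when can self-training replace labels? Known guarantees require expansion or cluster structure in the inputs [6], [7]. Some such assumption is unavoidable for IID unlabeled data [13].

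We answer both questions for a simplified protocol of this type, which we call DriftSFL. The main contributions are as follows:

- **An exchange rate between drift and labels.** The protocol performs stochastic gradient descent on a pooled, label-free loss plus a true-label loss of weight $K_s+\rho\Gamma$ (Theorem 1). We give $\Gamma$ in closed form and locate its change of sign (Theorem 2).
- **A phase transition.** With a positive weight, a linear bottom model reaches the fully supervised features. With a negative weight, it loses all correlation with the labels. Augmentation adds a floor that vanishes exponentially in $K_u$ if the teacher adapts locally (Theorem 3).
- **Hard pseudo-labels.** Any teacher with a nonsingular confusion matrix leads to the supervised features at rate $\tilde O(K_u^{-1/2}+H^{-1/2})$ after $H$ rounds (Theorem 4).
- **A separation from centralized training.** Two local steps can save an unbounded factor in labels over every learner that uses only the pooled distribution (Theorem 5).

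None of these results assumes a margin, clusters or anchor regions.

## II. Background and Motivation

### A. Semi-supervised Learning under Label Skew

There are $M\ge2$ classes, with priors $p_y>0$ and arbitrary input distributions $P_y$. The pooled distribution is $P=\sum_yp_yP_y$. We write $\mathbb E_y$ for expectation under $P_y$, and $\mathbb E_\pi=\sum_y\pi_y\mathbb E_y$.

A sample consists of two augmented views $(X,X')$. Given $Y=y$, the pair is exchangeable, has marginals $P_y$, and has the same law on all clients. The case $X'=X$ means no augmentation.

**Assumption 1.** (Label Skew) Each round uses $N\ge2$ fresh, independent clients. A client has hidden class proportions $\pi$ with
$$\mathbb E\pi=p,\qquad \operatorname{Cov}(\pi)=\rho\,(\operatorname{diag}p-pp^\top),\qquad \rho\in[0,1].$$
Given $\pi$, its samples are independent and have labels distributed as $\pi$.

The Dirichlet partition $\mathrm{Dir}(\alpha p)$ [8] satisfies this with $\rho=1/(1+\alpha)$. So does every law of $\pi$ that is symmetric in the classes. IID clients have $\rho=0$.

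Let $\mathcal Z=\{z\in\mathbb R^M:\sum_c z_c=0\}$ and $m=M-1$. A bottom model is a map $f_w$ from inputs to $\mathcal Z$, with Jacobian $J_w=\partial f_w/\partial w$. Define
$$S(f,f')=\sum_yp_y\langle\mathbb E_yf-\mathbb Ef,\ \mathbb E_yf'-\mathbb Ef'\rangle,\qquad S(f)=S(f,f).$$
Thus $S(f)$ is the between-class scatter for the *true* labels. We also write $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$.

To measure the quality of features, let $\theta_y(x)=\Pr(Y=y\mid X=x)$ and $\mu_y=(\theta_y-p_y)/\sqrt{p_y}$. Let $\Pi_f$ project in $L^2(P)$ onto the span of the coordinates of $f-\mathbb Ef$. Put
$$\mathcal I(f)=\sum_y\|\Pi_f\mu_y\|^2,\qquad \mathcal I^*=\sum_y\|\mu_y\|^2.$$
The best affine top model on $f$ predicts the targets $\mathbb 1(Y=y)/\sqrt{p_y}$ with total square loss $m-\mathcal I(f)$. If $\mathcal I(f)=\mathcal I^*$, this top model recovers the posteriors. If $\mathcal I(f)=0$, it is constant.

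### B. Motivation for System Design

We have $\mathbb E_\pi f-\mathbb Ef=\sum_y(\pi_y-p_y)(\mathbb E_yf-\mathbb Ef)$ and $\sum_yp_y(\mathbb E_yf-\mathbb Ef)=0$. For vector-valued $f$ and $f'$, Assumption 1 therefore gives
$$\mathbb E\big[(\mathbb E_\pi f-\mathbb Ef)(\mathbb E_\pi f'-\mathbb Ef')^\top\big]=\rho\sum_yp_y(\mathbb E_yf-\mathbb Ef)(\mathbb E_yf'-\mathbb Ef')^\top.\tag{1}$$

In words, variation between clients is variation between true classes. A locally trained bias remembers the client's earlier samples and enters the gradients of its later samples. Averaging those gradients produces the left side of (1).

Two effects compete. The student's bias cancels the client's mean residual, while a teacher that follows the student amplifies it. Their balance determines the sign of the supervision.

## III. System Design

The parameters are a weight step size $\eta\in(0,1]$, a bias step size $\beta\in(0,1]$, an EMA decay $\gamma\in[0,1]$, a sharpening factor $a>1$, a temperature $\kappa\in[1,\infty]$ and a batch size $B\ge1$. A round has the five processes of [3].

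(1) ***Supervised Training.*** The PS takes $K_s\ge0$ linear supervised-contrastive steps
$$w\leftarrow w+\eta(a-1)J_w(x_1)^\top\big(f_w(x_2)-f_w(x_3)\big).$$
Here $x_1,x_2$ are fresh samples of one class drawn from $p$, and $x_3\sim P$ is independent. The mean step is $\eta\frac{a-1}{2}\nabla S(f_w)$, which is our unit of supervision. All claims about label efficiency use $K_s=0$.

(2) ***Bottom Model Broadcast.*** Client $i$ sets its student and teacher weights to $w_i=\tilde w_i=w$, and their biases to $b_i=\tilde b_i=0$. Processes (3) and (4) are then repeated $K_u\ge1$ times.

(3) ***Forward Propagation.*** For each of $B$ fresh samples, the client computes features $e=f_{w_i}(x)$, $\tilde e=f_{\tilde w_i}(x')$ and logits $z=e+b_i$, $\tilde z=\tilde e+\tilde b_i$. The PS forms
$$\psi=M\kappa\big[\operatorname{softmax}(a\tilde z/\kappa)-\operatorname{softmax}(z/\kappa)\big].$$
This is the rescaled negative cross-entropy gradient for a sharpened pseudo-label. At $\kappa=\infty$ it becomes the square-loss residual $a\tilde z-z$.

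(4) ***Regularization & Backward Propagation.*** Let $\bar\psi_i$, $\bar\psi_{-i}$ and $\bar\psi$ be the mean residuals of client $i$, of the other clients and of all clients. Let $\mathcal Q_{-i}$ hold the other clients' current teacher features. The updates are
$$\begin{aligned}
r&=\psi-\bar\psi_{-i}-\operatorname{avg}_{\tilde e\in\mathcal Q_{-i}}\langle e,\tilde e\rangle\tilde e,\\
w_i&\leftarrow w_i+\eta\operatorname{avg}_{\rm batch}J_{w_i}(x)^\top r,\qquad b_i\leftarrow b_i+\beta(\bar\psi_i-\bar\psi),\\
(\tilde w_i,\tilde b_i)&\leftarrow\gamma(\tilde w_i,\tilde b_i)+(1-\gamma)(w_i,b_i).
\end{aligned}\tag{2}$$

(5) ***Bottom Model Aggregation.*** The PS averages the students to obtain $w^{h+1}$. The biases always average to zero.

The ingredients are standard: an EMA teacher [9], sharpening and centering in the spirit of [10], and the repulsion term of the spectral contrastive loss [11]. No loss asks the model to identify a client. We study small $\eta$ and large $\kappa$ with $\beta$ fixed. This regime arises with a single learning rate when the network, but not its bias, has output multiplier $1/\kappa$, since then $\eta\asymp\beta/\kappa^2$.

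## IV. Algorithm Design

We first identify the objective that the protocol optimizes, and then use it to choose the updating frequencies. Proofs are in the Appendix.

### A. Convergence Analysis

**Assumption 2.** (Smooth Bottom Model) The norms of $f_w(x)$ and $J_w(x)$, and the Lipschitz constant of $w\mapsto J_w(x)$, are uniformly at most $L$.

Let $\lambda_+>\lambda_-$ be the roots of
$$\chi(\lambda)=(\lambda-\gamma)(\lambda-1+\beta)-a\beta(1-\gamma)\lambda,$$
and set $c=(\lambda_+-\gamma)/(\lambda_+-\lambda_-)$. Define the *drift gain* $\Gamma=\Gamma(K_u)$ and the *net supervision* $g$ by
$$\Gamma(K)=\sum_{k=0}^{K-1}\big[c\lambda_+^k+(1-c)\lambda_-^k-1\big],\qquad g=K_s+\rho\Gamma.\tag{3}$$
The gain does not depend on the data, the network, $N$ or $B$. Finally, define
$$\begin{aligned}
F_0(f)&=\tfrac14\|\mathbb Eff^\top\|_F^2-\tfrac{a-1}2\operatorname{Var}f+\tfrac a4\mathbb E\|f(X)-f(X')\|^2,\\
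F(f)&=K_uF_0(f)-\tfrac{a-1}2\,g\,S(f),
\end{aligned}$$
and write $F(w)=F(f_w)$. The term $F_0$ involves only pooled, unlabeled data.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\big\|\mathbb E[w^{h+1}-w^h\mid w^h]+\eta\nabla F(w^h)\big\|\le C\eta(\eta+1/\kappa),\tag{4}$$
*where $C$ depends only on $L,M,a,K_s,K_u$. Moreover,*
$$\min_{h<H}\mathbb E\|\nabla F(w^h)\|^2\le\frac{2(F(w^0)-\inf_wF)}{\eta H}+C(\eta+\kappa^{-2}).\tag{5}$$
*If $w(\cdot)$ is the gradient flow of $F$ from $w^0$, then for every $t>0$,*
$$\mathbb E\max_{h\le t/\eta}\|w^h-w(\eta h)\|\le C_t(\sqrt\eta+1/\kappa).\tag{6}$$

The skew and the supervised steps enter only through their sum $g$. For example, a label-free run with $\rho\Gamma=10$ has the same limiting trajectory as an IID run with ten supervised steps per round on fresh labels.

### B. Choice of the Updating Frequencies

**Theorem 2.** *We have $\Gamma(1)=0$, $\Gamma(2)=\beta(a(1-\gamma)-1)$ and $\Gamma(K)>-K$ for all $K\ge1$. If $\gamma=1$, then $\Gamma(K)<0$ for all $K\ge2$.*

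*If $\gamma<1$, there is a finite $K^*\ge2$ such that $\Gamma(K)>0$ exactly when $K\ge K^*$, and $\Gamma(K)<0$ for $2\le K\le K^*-2$. In this case $\Gamma(K)$ grows exponentially. For fixed $a$ and $\beta$,*
$$K^*\sim\frac{\ln(1/(1-\gamma))}{(a-1)(1-\gamma)}\qquad\text{as }\gamma\uparrow1.$$

To obtain global convergence, we consider bottom models that are linear in their parameters.

**Assumption 3.** (Linear Bottom Model) $f_W=W\phi$, where $\|\phi(x)\|\le1$ and $W$ has range in $\mathcal Z$. The $d\ge2M-1$ coordinates of $\phi$ are linearly independent in $L^2(P)$, and their span $\mathcal V$ contains the constants.

Let $\mathcal I_{\mathcal V}=\sum_y\|\Pi_{\mathcal V}\mu_y\|^2$, where $\Pi_{\mathcal V}$ projects onto $\mathcal V$. This is the quality attained by supervised least squares with unlimited labels. Measure the strength of augmentation by the least $\delta\ge0$ such that $\frac12\mathbb E(v(X)-v(X'))^2\le\delta\operatorname{Var}v$ for all $v\in\mathcal V$.

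**Theorem 3.** *Let Assumption 1 hold and let $g\ne0$.*

*(a) Under Assumption 3, put*
$$\Phi=\frac{a\,\delta\,mK_u}{(a-1)|g|}.$$
*For Lebesgue-almost every $W^0$ and every $\varepsilon>0$, there is $t_0$ with the following property. For each $t\ge t_0$, the model $f$ after $\lfloor t/\eta\rfloor$ rounds satisfies*
$$\begin{cases}\mathcal I(f)\ge\mathcal I_{\mathcal V}-\Phi-\varepsilon&\text{if }g>0,\\ \mathcal I(f)\le\Phi+\varepsilon&\text{if }g<0,\end{cases}$$
*with probability tending to one as $\eta\to0$ and $\kappa\to\infty$.*

*(b) Suppose that $X'=X$ and $\dim L^2(P)\ge2M-1$. Let $F^*$ be the infimum of $F$ over all square-integrable maps into $\mathcal Z$. For every such map $f$, the value $\mathcal I(f)$ is within*
$$\frac{4(F(f)-F^*)}{(a-1)^2|g|}$$
*of $\mathcal I^*$ if $g>0$, and of $0$ if $g<0$.*

Without augmentation, $\Phi=0$ and the transition is exact. Part (b) shows that the same transition holds for any network that nearly attains $F^*$.

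The resulting design rule is
$$K_s>-\rho\,\Gamma(K_u).\tag{7}$$
When $\rho\Gamma<0$, the PS must keep supplying supervised steps merely to offset the drift, even if it has unlimited labels. This gives a reason for a positive lower limit on $K_s$, such as the one chosen empirically in [3]. When $\rho\Gamma>0$, those steps can be dropped altogether.

As an illustration, take $\gamma=0.99$ and $K_u=50$, values used in [3], with $a=2$ and $\beta=0.02$. Then $\Gamma\approx-13$, so skew is harmful. Its effect reverses at about 280 local steps.

### C. Hard Pseudo-Labels

For argmax pseudo-labels we obtain a finite-time guarantee. Take $K_s=0$, $B=1$ and $\gamma<1$, and make three changes.

- The PS broadcasts the same teacher $\tilde W$ in every round, as happens in [3] when $K_s=0$. Clients still update their copies by (2).
- The residual is $\psi=\beta K_u(o_{\hat y}-\mathbf 1/M)-z$, where $\hat y=\arg\max_c\tilde z_c$ and $o_c$ is the one-hot vector of class $c$. The repulsion term in (2) is omitted.
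- The PS discards a round if all $N$ first pseudo-labels coincide. Otherwise it projects the average onto $\{\|W\|_F\le D\}$. Both $W^0$ and $\tilde W$ lie in this ball.

Let $\hat y_0$ be the classifier defined by $\tilde W$, with a fixed tie rule, and let $q_c=\Pr(\hat y_0(X)=c)$. Let $\sigma$ be the $m$-th largest singular value of
$$\Xi_{yc}=\sqrt{p_y}\,\big(\Pr(\hat y_0(X)=c\mid Y=y)-q_c\big).$$
Then $\sigma>0$ exactly when the teacher's confusion matrix is nonsingular. For two classes, this only says that its prediction is not independent of $Y$. Define the supervised solution by $W_{\rm sup}\phi=(\Pi_{\mathcal V}\mu_y)_y$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $0<\rho<1$ and $\sigma>0$. Suppose that*
$$D\ge\max\Big\{1,\frac{\|W_{\rm sup}\|_F}{1-\rho}\Big\},\qquad(\max_cq_c)^{N-1}\le\beta,\qquad K_u\ge\frac{13DN}{(1-\gamma)\beta^2}.$$
*Set $\eta=1/(20K_u\sqrt H)$ and $\bar W=\frac1H\sum_{h<H}W^h$. Then, for an absolute constant $C$ and any augmentation,*
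$$\mathcal I_{\mathcal V}-\mathbb E\,\mathcal I(f_{\bar W})\le\frac{CD^2}{(1-\rho)\rho^2\sigma^2}\Big(\beta+\frac1{\sqrt H}\Big).$$

One may take $N=O(\log K_u)$ and $\beta=\tilde O(K_u^{-1/2})$, so the floor decreases with the number of local steps. The teacher's quality affects the speed but not the limit.

The proof shows that each local teacher collapses onto its first prediction. Given the true class, this prediction is independent of every later input. Local collapse therefore produces the class-conditional label noise on which co-training relies [12].

## V. Evaluation

Our evaluation is analytical.

### A. Label Complexity

The baseline is any *pooled learner*: an algorithm that receives $n$ independent labeled samples and complete knowledge of $P$. Without augmentation, this includes every centralized semi-supervised method on IID pooled samples, and every federated method with IID clients.

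DriftSFL uses its labels once, to fit the top model. Let $(v_j)$ be an orthonormal basis of the span of $1$ and the coordinates of $f$. This basis requires only unlabeled feature moments, which we treat as known. The PS predicts $\arg\max_y\hat\theta_y(x)$, where
$$\hat\theta_y(x)=\sum_jv_j(x)\cdot\frac1n\sum_{l=1}^n\mathbb 1(Y_l=y)v_j(X_l).$$

**Theorem 5.** *(a) If $f$ is trained without the labels, the expected excess error over the Bayes classifier is at most*
$$\sqrt{2\big(\mathcal I^*-\mathbb E\,\mathcal I(f)+M/n\big)}.$$
*In particular, suppose in Theorem 3(a) that $K_s=0$, $\rho\Gamma>0$, $X'=X$ and every $\theta_y\in\mathcal V$. After sufficient unlabeled training, $\lceil4M/\varepsilon^2\rceil$ labels give expected excess error at most $\varepsilon$.*

*(b) For every even $d\ge4$ and $0<\varepsilon\le1/16$, there is a family of binary problems satisfying Assumption 3, with $X'=X$ and $\theta_y\in\mathcal V$, such that the following holds. Every pooled learner with $n\le d/(1024\varepsilon^2)$ has expected excess error at least $2\varepsilon$ on some member.*

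Part (b) is the classical lower bound with a known marginal (see [13]). Part (a) escapes it already with $K_u=2$, provided that $a(1-\gamma)>1$ and $\rho>0$.

### B. Ablation Study and Scope

| Configuration | Supervision from drift |
|---|---|
| IID clients | zero |
| One local step | zero |
| Bias synchronized at every step, so $b_i\equiv0$ | zero |
| Skewed clients, $K_u\ge2$, teacher frozen within the round | negative |
| Skewed clients, adapting teacher, $K_u\ge K^*$ | positive |

The results concern the protocols stated here. SemiSFL itself also has a confidence threshold, a jointly trained top model and a softmax contrastive loss. Theorem 3(a) is asymptotic, and the constants of Theorem 1 can grow exponentially in $K_u$.

Label skew is essential. If clients also differ within classes, the proof of Theorem 1 replaces $\rho S$ by the scatter between client means. A positive gain then rewards those differences as well.

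## VI. Related Work

### A. Federated Learning

Drift is commonly bounded or corrected [14]. It is known that local steps change the objective being optimized [15], [16]. The closest positive result is by Collins *et al.* [17], who show that two local steps let FedAvg learn a shared representation. They study labeled clients solving linear regression with isotropic inputs. In our setting the clients have no labels, the class distributions are arbitrary, and the effect can have either sign.

### B. Semi-Supervised Federated Learning

Alternate training [4], EMA teachers [5] and server updates that stabilize pseudo-labels [18] have been studied mainly by experiment. FedSC [19] proves convergence for a global spectral contrastive objective.

The fact that label-shifted unlabeled sets reveal classes is not ours. FedUL [20] uses known class proportions, and Roberts *et al.* [21] use a domain discriminator and anchor regions. Louizos *et al.* [22] relate local and global contrastive objectives through client-identity terms. They show that an added client-classification objective lower-bounds label information under label skew. Identity (1) is also closely related to two-view learning [12], [23].

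These works build the signal into a loss or an estimator. To our knowledge, it has not previously been shown that local self-training generates the signal itself, with an explicit gain and distribution-free convergence to the supervised features.

### C. Split Federated Learning

SFL [2] makes features from different clients available at the PS, and SemiSFL [3] uses them for regularization. We use the same access to center residuals and repel features. Centering fixes the average bias while allowing the individual biases to separate.

## VII. Conclusion

Under label skew, the drift of the self-training protocol studied here is a supervised update with a computable coefficient. Its sign determines whether training recovers the classes or unlearns them. With a positive sign, unlabeled non-IID clients provide information that pooling their data discards. Extending the analysis to confidence thresholds and to equal time scales for weights and biases remains open.

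## References

[1] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] C. Thapa *et al.*, "SplitFed: When federated learning meets split learning," AAAI, 2022.

[3] Y. Xu, Y. Liao, H. Xu, Z. Sun, L. Huang, and C. Qiao, "SemiSFL: Split federated learning on unlabeled and non-IID data," arXiv:2307.15870.

[4] E. Diao, J. Ding, and V. Tarokh, "SemiFL: Semi-supervised federated learning for unlabeled clients with alternate training," NeurIPS, 2022.

[5] J. Zhao *et al.*, "When does the student surpass the teacher? Federated semi-supervised learning with teacher-student EMA," arXiv:2301.10114.

[6] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," ICLR, 2021.

[7] S. Frei, D. Zou, Z. Chen, and Q. Gu, "Self-training converts weak learners to strong learners in mixture models," AISTATS, 2022.

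[8] T.-M. H. Hsu, H. Qi, and M. Brown, "Measuring the effects of non-identical data distribution for federated visual classification," arXiv:1909.06335.

[9] A. Tarvainen and H. Valpola, "Mean teachers are better role models," NeurIPS, 2017.

[10] M. Caron *et al.*, "Emerging properties in self-supervised vision transformers," ICCV, 2021.

[11] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma, "Provable guarantees for self-supervised deep learning with spectral contrastive loss," NeurIPS, 2021.

[12] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," COLT, 1998.

[13] S. Ben-David, T. Lu, and D. Pál, "Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning," COLT, 2008.

[14] S. P. Karimireddy *et al.*, "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[15] A. Nichol, J. Achiam, and J. Schulman, "On first-order meta-learning algorithms," arXiv:1803.02999.

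[16] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

[17] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "FedAvg with fine tuning: Local updates lead to representation learning," NeurIPS, 2022.

[18] W. Bae *et al.*, "A practical recipe for semi-supervised federated ASR: Online pseudo-labels with server update stabilization," arXiv:2609.25471.

[19] S. Jing *et al.*, "FedSC: Provable federated self-supervised learning with spectral contrastive objective over non-i.i.d. data," arXiv:2405.03949.

[20] N. Lu *et al.*, "Federated learning from only unlabeled data with class-conditional-sharing clients," ICLR, 2022.

[21] M. Roberts, P. Mani, S. Garg, and Z. C. Lipton, "Unsupervised learning under latent label shift," NeurIPS, 2022.

[22] C. Louizos, M. Reisser, and D. Korzhenkov, "A mutual information perspective on federated contrastive learning," ICLR, 2024.

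[23] R. K. Ando and T. Zhang, "Two-view feature generation model for semi-supervised learning," ICML, 2007.

[24] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," SIAM J. Optim., 2005.

[25] J. D. Lee *et al.*, "First-order methods almost always avoid strict saddle points," Math. Program., 2019.

[26] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," Neural Networks, 1989.

## Appendix

Throughout, $K=K_u$. Let $\Pi_0$ project onto the mean-zero functions of $L^2(P)$, let $\mathcal V_0=\Pi_0\mathcal V$, and put $T=\sum_y\mu_y\otimes\mu_y$. Adjoints are written as transposes.

### A. Proof of Theorem 1

*Reduction to an ideal round.* Softmax is 1-Lipschitz and has bounded second derivatives. Its derivative at zero acts on $\mathcal Z$ as multiplication by $1/M$. Hence
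$$\|\psi\|\le M(a\|\tilde z\|+\|z\|),\qquad\|\psi-(a\tilde z-z)\|\le C(\|z\|^2+\|\tilde z\|^2)/\kappa.$$
By induction over the steps, all biases and all vectors $r$ are bounded by a constant. All student and teacher weights therefore stay within $C\eta$ of $w^h$. In particular,
$$\|w^{h+1}-w^h\|\le C\eta.\tag{8}$$

Run an *ideal round* on the same samples, with $\kappa=\infty$ and with every $f$ and $J$ evaluated at $w^h$. Each step multiplies the discrepancy between actual and ideal biases by at most a constant and adds at most $C(\eta+1/\kappa)$. The total weight updates thus differ by at most $C\eta(\eta+1/\kappa)$. To prove (4), it suffices to show that the ideal update has mean $-\eta\nabla F$.

*The biases.* Put $\ell=af(x')-f(x)$ and $\Delta_i^k=a\tilde b_i^k-b_i^k$. Since $\sum_i\Delta_i^k=0$,
$$\psi-\bar\psi_{-i}=\ell-\bar\ell_{-i}+\tfrac N{N-1}\Delta_i^k,\qquad b_i^{k+1}=b_i^k+\beta(\bar\ell_i-\bar\ell+\Delta_i^k).$$
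Condition on $\pi_1,\dots,\pi_N$. Let $f_i=\mathbb E_{\pi_i}f$, and let $\bar f$ be the average of these vectors. The conditional mean of $\bar\ell_i$ is $(a-1)f_i$. By induction, the conditional means of $b_i^k$ and $\tilde b_i^k$ are $u_k$ and $v_k$ times $(a-1)(f_i-\bar f)$, where $u_0=v_0=0$ and
$$s_k=1+av_k-u_k,\qquad u_{k+1}=u_k+\beta s_k,\qquad v_{k+1}=\gamma v_k+(1-\gamma)u_{k+1}.$$
The pair $(s_k,u_k-v_k)$ starts at $(1,0)$ and evolves by the matrix
$$\begin{pmatrix}1-\beta+a\beta(1-\gamma)&a(1-\gamma)\\\gamma\beta&\gamma\end{pmatrix},$$
whose characteristic polynomial is $\chi$. Since $s_0=1$ and $s_1=\lambda_++\lambda_--\gamma$, we get $s_k=c\lambda_+^k+(1-c)\lambda_-^k$.

*The drift term.* Given the proportions, $\Delta_i^k$ is independent of the samples of step $k$. Also, $\frac N{N-1}(f_i-\bar f)$ equals $f_i$ minus the average of the other $f_j$. That average is independent of $\pi_i$ and has mean $\mathbb Ef$. By (1),
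$$\begin{aligned}
\mathbb E\big[J(x)^\top\tfrac N{N-1}\Delta_i^k\big]&=(a-1)(s_k-1)\,\mathbb E\big[(\mathbb E_\pi J)^\top(\mathbb E_\pi f-\mathbb Ef)\big]\\
&=\tfrac{a-1}2\,\rho\,(s_k-1)\nabla S.
\end{aligned}$$

*The pooled terms.* Samples from different clients are independent with marginal $P$. The remaining part of $\mathbb E[J^\top r]$ is therefore
$$(a-1)\mathbb E[J^\top(f-\mathbb Ef)]-a\,\mathbb E[J(X)^\top(f(X)-f(X'))]-\mathbb E[J^\top(\mathbb Eff^\top)f].$$
Exchangeability of the views shows that this equals $-\nabla F_0$. Summing over $k$ and adding the $K_s$ supervised steps gives the mean update $-\eta\nabla F$. This proves (4).

*Consequences.* Under Assumption 2, $F$ is bounded and $\nabla F$ is bounded and Lipschitz. Smoothness, (4), (8) and Young's inequality give
$$\mathbb E[F(w^{h+1})\mid w^h]\le F(w^h)-\tfrac\eta2\|\nabla F(w^h)\|^2+C\eta(\eta+\kappa^{-2}).$$
Summing over $h$ proves (5).

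The centered increments form a martingale with steps at most $C\eta$. By Doob's inequality, its maximal norm $Z$ up to round $t/\eta$ satisfies $\mathbb EZ\le C\sqrt{\eta t}$. An Euler step of the flow has error at most $C\eta^2$. Thus $\epsilon_h=\|w^h-w(\eta h)\|$ satisfies
$$\epsilon_h\le C\eta\sum_{j<h}\epsilon_j+Z+Ct(\eta+1/\kappa).$$
The discrete Grönwall inequality gives (6). ∎

### B. Proof of Theorem 2

The values of $\Gamma(1)$ and $\Gamma(2)$ follow from $s_0$ and $s_1$. If $\gamma=1$, then $s_k=(1-\beta)^k$, which gives the claims for that case.

Let $\gamma<1$. We have $\chi(1)=-(a-1)\beta(1-\gamma)<0$ and $\lambda_+\lambda_-=\gamma(1-\beta)$. Therefore $\lambda_+>1$, $0\le\lambda_-\le\gamma$ and $0<c\le1$. The sequence $s_k$ is positive, strictly convex and exponentially growing. In particular, $\Gamma(K)>-K$.

Since $s_0=1$, the ratio $(s_k-1)/k$ is strictly increasing for $k\ge1$. If $\Gamma(K)\ge0$ for some $K\ge2$, it follows that $s_{K-1}\ge1$. All later summands in (3) are then positive, so $\Gamma(K')>0$ for every $K'>K$. This proves the sign pattern.

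Now let $\epsilon=1-\gamma\to0$. Then $\lambda_-\to1-\beta$ and $(\lambda_+-1)(1-\lambda_-)=(a-1)\beta\epsilon$. Hence $\lambda_+-1\sim(a-1)\epsilon$ and $c\sim a\epsilon/\beta$, so
$$\Gamma(K)=\Big(\frac a{\beta(a-1)}+o(1)\Big)(\lambda_+^K-1)-K+O(1).$$
For $K\sim t\ln(1/\epsilon)/((a-1)\epsilon)$ with $t>0$, we have $\lambda_+^K=\epsilon^{-t+o(1)}$ and $K=\epsilon^{-1+o(1)}$. The gain is eventually negative if $t<1$ and positive if $t>1$. ∎

### C. Proof of Theorem 3

Define $\Lambda$ by $\langle v,\Lambda v\rangle=\frac12\mathbb E(v(X)-v(X'))^2$, and put
$$A=(a-1)\big(\Pi_0+\tfrac gKT\big)-a\Lambda.$$
Identify $f$ with the linear map $U:\mathcal Z\to L^2(P)$ given by $U\zeta=\langle\zeta,f\rangle$. By Lemma 1,
$$F/K=\tfrac14\|UU^\top\|_F^2-\tfrac12\operatorname{tr}(U^\top AU).\tag{9}$$

*(a)* Compress all operators to $\mathcal V$. Then $0\preceq\Lambda\preceq\delta\Pi_0$, $A1=0$ and $\operatorname{tr}T=\mathcal I_{\mathcal V}$. The map $W\mapsto U$ is a linear bijection, so $F$ is a coercive polynomial in $W$ and its flow is bounded.

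We use two published results.

- A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz's theorem; see [24]).
- Let a $C^1$ self-map of Euclidean space have everywhere nonsingular Jacobian. The initial points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set [25, Theorem 2].

The time-one map of the flow is smooth and has nonsingular Jacobian. At a critical point this Jacobian is $\exp(-\nabla^2F)$. Hence, for almost every $W^0$, the flow converges to a critical point $f_\infty$ with positive semidefinite Hessian.

Apply Lemma 2 to this limit. Its range is spanned by eigenvectors of $A$ with positive eigenvalues, so it lies in $\mathcal V_0$. Its projector is therefore $\Pi=\Pi_{f_\infty}$. For every rank-$m$ projector $\Pi'$ with range in $\mathcal V_0$,
$$(a-1)\big(m+\tfrac gK\mathcal I(f_\infty)\big)\ge\operatorname{tr}(\Pi A)\ge\operatorname{tr}(\Pi'A)\ge(a-1)\big(m+\tfrac gK\operatorname{tr}(\Pi'T)\big)-a\delta m.$$

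If $g>0$, choose $\Pi'$ whose range contains that of $T$. This gives $\mathcal I(f_\infty)\ge\mathcal I_{\mathcal V}-\Phi$. By lower semicontinuity, the claimed bound holds on a neighborhood of the limit.

If $g<0$, choose $\Pi'$ with range in $\mathcal V_0\cap\ker T$, which has dimension at least $d-1-m\ge m$. This gives $\mathcal I(f_\infty)\le\Phi$. If $a\delta<a-1$, the form $A$ is positive definite on that subspace. Lemma 2 then shows that $U$ has rank $m$, so $\mathcal I$ is continuous at the limit and the claimed bound holds nearby. If $a\delta\ge a-1$, then $|g|<K$ gives $\Phi>m$, and the bound holds everywhere.

Choose $t_0$ so that the flow stays in the relevant open neighborhood from time $t_0$ onward. Multiply $f_W$ by a smooth, compactly supported cutoff in $W$ that equals one within distance two of the flow. The modified model satisfies Assumption 2 and has the same flow. By (6), its iterates approach that flow uniformly on $[0,t]$ in probability. Local weights stay within $C\eta$ of the iterates, so the modified and original runs coincide with probability tending to one. This proves (a).

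*(b)* Centering $f$ preserves $\mathcal I$ and does not increase $F$, so assume $\mathbb Ef=0$. Let $t_1\ge\dots\ge t_m$ and $\tau_1\ge\dots\ge\tau_m$ be the largest eigenvalues of $\Pi_fT\Pi_f$ and of $T$, including zeros. Interlacing gives $0\le t_j\le\tau_j\le1$. Also, $\sum_j t_j=\mathcal I(f)$ and $\sum_j\tau_j=\mathcal I^*$. Completing the square in (9) gives
$$F(f)\ge-\tfrac K4\|\Pi_fA\Pi_f\|_F^2\ge-\tfrac{K(a-1)^2}4\sum_{j=1}^m\big(1+\tfrac gKt_j\big)^2.$$

If $g>0$, suitably scaled leading mean-zero eigenfunctions of $T$ attain the last expression with $t_j=\tau_j$. Subtracting yields $F(f)-F^*\ge\frac{(a-1)^2g}2(\mathcal I^*-\mathcal I(f))$.

If $g<0$, scaled orthonormal mean-zero functions in $\ker T$ attain it with $t_j=0$. Since $0<1+gt_j/K\le1$, each square is at most $1+gt_j/K$. Hence $F(f)-F^*\ge\frac{(a-1)^2|g|}4\mathcal I(f)$. ∎

### D. Proof of Theorem 4

Put $\alpha=\eta K=1/(20\sqrt H)$ and $o(x)=o_{\hat y_0(x)}$. Define the quadratic
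$$G(W)=\tfrac12\operatorname{Var}f_W-\tfrac\rho2S(f_W)-\rho S(f_W,o).$$
It is convex because $S(f)\le\operatorname{Var}f$.

*The mean update.* Write the change in one round, before projection, as $\alpha V$. First consider the forced round of Lemma 3. There $V$ is the average of $r_i^k\phi(x_i^k)^\top$ over $i$ and $k$, and $\|V\|_F\le19D$.

Replace the local weights in (11) by the broadcast weights $W$. This changes $V$ by $O(\alpha D)$. Write $\mathsf S(f,\phi)$ for the matrix sum on the right of (1). Independence between clients and (1) give
$$\tfrac N{N-1}\mathbb E[\xi_i^j\phi(x_i^k)^\top]=\begin{cases}\operatorname{Cov}(f_W,\phi)&\text{if }j=k,\\\rho\,\mathsf S(f_W,\phi)&\text{if }j<k,\end{cases}$$
$$\tfrac N{N-1}\mathbb E[t_i\phi(x_i^k)^\top]=\beta K\rho\,\mathsf S(o,\phi)\qquad\text{if }k\ge1.$$
The term containing $t_i$ at $k=0$ contributes $O(\beta)$ to $V$. Hence
$$\mathbb EV=\sum_{k=1}^{K-1}\beta(1-\beta)^k\rho\,\mathsf S(o,\phi)-\operatorname{Cov}(f_W,\phi)+\frac1K\sum_{k<K}\omega_k\,\rho\,\mathsf S(f_W,\phi)+O(\beta+\alpha D),$$
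where $\omega_k=1-(1-\beta)^k$. Since $(1-\beta)^K\le1/(\beta K)\le\beta$, both $\sum_{k=1}^{K-1}\beta(1-\beta)^k$ and $\frac1K\sum_{k<K}\omega_k$ equal $1-O(\beta)$.

The actual round equals the forced round unless it is discarded. That event has probability $\sum_cq_c^N\le\beta$. The actual update therefore satisfies
$$\|V\|_F\le19D,\qquad\|\mathbb E[V\mid W]+\nabla G(W)\|_F\le CD(\beta+\alpha).\tag{10}$$

*The minimizer.* Let $\Theta:\mathbb R^M\to\mathcal V_0$ have columns $\Pi_{\mathcal V}\mu_y$. Lemma 1 gives $\|\Theta\|\le1$ and $\Theta\sqrt p=0$. Regard $\Xi$ as a map on $\mathcal Z$. It is a bijection onto $(\sqrt p)^\perp$ with least singular value $\sigma$. Also $\|\Xi\|\le1$, since $\|\Xi\zeta\|^2=S(\zeta_{\hat y_0})\le\|\zeta\|^2$.

Let $U:\mathcal Z\to\mathcal V_0$ represent the centered features. Then
$$G=\tfrac12\operatorname{tr}\big(U^\top(I-\rho\Theta\Theta^\top)U\big)-\rho\operatorname{tr}(U^\top\Theta\Xi).$$
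Its minimizer is $U_\star=\rho\Theta(I-\rho\Theta^\top\Theta)^{-1}\Xi$, and
$$G-\min G\ge\tfrac{1-\rho}2\|U-U_\star\|_F^2.$$
This minimizer is realized by $W_\star=\rho\,\Xi^\top(I-\rho\Theta^\top\Theta)^{-1}W_{\rm sup}$, whose norm is at most $D$.

*Convergence.* Projection does not increase the distance to $W_\star$. Convexity and (10) give
$$\mathbb E\|W^{h+1}-W_\star\|_F^2\le\mathbb E\|W^h-W_\star\|_F^2-2\alpha\,\mathbb E[G(W^h)-\min G]+CD^2\alpha(\beta+\alpha).$$
Summing and applying Jensen's inequality yields $\mathbb EG(\bar W)-\min G\le CD^2(\beta+H^{-1/2})$.

Finally, let $Z=\rho^{-1}\Xi^+(I-\rho\Theta^\top\Theta)$, where $\Xi^+$ is the pseudoinverse. Then $\|Z\|\le1/(\rho\sigma)$. The projector $\Xi\Xi^+$ onto $(\sqrt p)^\perp$ commutes with $\Theta^\top\Theta$, so $U_\star Z=\Theta$. The columns of $UZ$ lie in the range of $\Pi_f$. Therefore
$$\mathcal I_{\mathcal V}-\mathcal I(f)=\|(I-\Pi_f)\Theta\|_F^2\le\|(U_\star-U)Z\|_F^2\le\frac{2(G-\min G)}{(1-\rho)\rho^2\sigma^2}.$$
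Taking $f=f_{\bar W}$ and expectations completes the proof. ∎

### E. Proof of Theorem 5

*(a)* Condition on $f$. The mean of $\hat\theta_y$ is $p_y+\sqrt{p_y}\,\Pi_f\mu_y$. The total squared bias is therefore
$$\sum_yp_y\|\mu_y-\Pi_f\mu_y\|^2\le\mathcal I^*-\mathcal I(f).$$
The total variance is at most $\frac1n\sum_{j,y}\mathbb E[\mathbb 1(Y=y)v_j(X)^2]\le M/n$. At each input, the excess error of the plug-in rule is at most $\sqrt2\,\|\hat\theta(x)-\theta(x)\|_2$. Jensen's inequality gives the bound.

In the stated special case, $\Phi=0$ and $\mathcal I_{\mathcal V}=\mathcal I^*$. Since $\mathcal I$ is bounded, Theorem 3(a) gives $\mathcal I^*-\mathbb E\,\mathcal I(f)\le\varepsilon^2/4$ for suitable $t$, $\eta$ and $\kappa$.

*(b)* Let $P$ be uniform on $\{1,\dots,d/2\}\times\{\pm1\}$, and let $\phi$ be the one-hot encoding. For $\omega\in\{\pm1\}^{d/2}$, set $\theta_1(j,s)=(1+s\omega_j\Delta)/2$ with $\Delta=8\varepsilon\le1/2$. All these problems have the same $P$ and balanced classes.

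Flipping one $\omega_j$ changes the law of the labeled sample by a Kullback–Leibler divergence of
$$\frac{2n}d\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{8n\Delta^2}d\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, the learner thus disagrees with the Bayes rule at each input with probability at least $1/4$. Each disagreement costs $\Delta/d$, so the average excess error is at least $\Delta/4=2\varepsilon$. ∎

### F. Key Lemmas

**Lemma 1.** *For scalar $v$, $S(v)=\langle v,Tv\rangle$. Moreover, $0\preceq T\preceq\Pi_0$, $\sum_y\sqrt{p_y}\mu_y=0$, $\operatorname{rank}T\le m$ and $\mathcal I(f)=\operatorname{tr}(\Pi_fT)\le m$. The map $W\mapsto\mathcal I(f_W)$ is lower semicontinuous, and it is continuous wherever $\operatorname{Cov}(f_W)$ has rank $m$.*

*Proof:* We have $\langle\mu_y,v\rangle=\sqrt{p_y}(\mathbb E_yv-\mathbb Ev)$. Thus $\langle v,Tv\rangle=S(v)=\operatorname{Var}\mathbb E[v\mid Y]\le\operatorname{Var}v$. The linear relation follows from $\sum_y\theta_y=1$ and gives the rank bound. The trace formula restates the definition of $\mathcal I$.

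Next,
$$\|\Pi_f\mu_y\|^2=\sup_{\zeta\in\mathcal Z}\big\{2\zeta^\top\mathbb E[\mu_yf]-\zeta^\top\operatorname{Cov}(f)\zeta\big\}.$$
This is a supremum of continuous functions of $W$. At full rank it equals $\mathbb E[\mu_yf]^\top\operatorname{Cov}(f)^{-1}\mathbb E[\mu_yf]$, with the inverse taken on $\mathcal Z$, and this is continuous. ∎

The next lemma is a standard landscape calculation in the style of [26].

**Lemma 2.** *Let $U:\mathcal Z\to\mathcal V$ be a critical point of (9) with positive semidefinite Hessian, and let $\Pi$ project onto its range. This range is spanned by eigenvectors of $A$ with positive eigenvalues. For every projector $\Pi'$ of rank $m$, $\operatorname{tr}(\Pi A)\ge\operatorname{tr}(\Pi'A)$. If $A$ has at least $m$ positive eigenvalues, then $U$ has rank $m$.*

*Proof:* Write the singular value decomposition as $U=\sum_{j=1}^m\sqrt{\nu_j}\,v_j\zeta_j^\top$, with $\nu_j\ge0$. Criticality means $AU=UU^\top U$, so $Av_j=\nu_jv_j$ whenever $\nu_j>0$.

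Let $v$ be a unit eigenvector of $A$ orthogonal to the range of $U$, with eigenvalue $\nu$. The second derivative of (9) in the direction $v\zeta_j^\top$ is $\nu_j-\nu$. Hence $\nu\le\min_j\nu_j$. The $\nu_j$ are therefore the positive parts of the $m$ largest eigenvalues of $A$. This gives the rank claim, and Ky Fan's maximum principle gives the trace inequality. ∎

**Lemma 3.** *In the setting of Theorem 4, let $c_i$ be the first pseudo-label of client $i$. Define the forced round by using $c_i$ at every step. Put $t_i=\beta K(o_{c_i}-\frac1N\sum_jo_{c_j})$ and $\xi_i^k=e_i^k-\frac1N\sum_je_j^k$. In the forced round,*
$$r_i^k=\frac N{N-1}\Big[(1-\beta)^kt_i-\xi_i^k+\sum_{j<k}\beta(1-\beta)^{k-1-j}\xi_i^j\Big],\tag{11}$$
*and $\sum_k\|r_i^k\|\le19DK$. If the $c_i$ are not all equal, the actual and forced rounds coincide.*

*Proof:* The biases sum to zero, so
$$b_i^{k+1}=(1-\beta)b_i^k+\beta(t_i-\xi_i^k),\qquad r_i^k=\tfrac N{N-1}(t_i-\xi_i^k-b_i^k).$$
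Unrolling the first equation proves (11).

While all student weights have norm at most $2D$, we have $\|\xi_i^k\|\le4D$. Also $\|t_i\|\le\sqrt2\beta K$. The partial sums of $\|r_i^k\|$ are then at most $2(\sqrt2K+8DK)\le19DK$, so the weights move by at most $19\eta KD<D$. By induction, the norm bound persists throughout the round. It also holds for the teacher weights, which are convex combinations of $\tilde W$ and student weights.

For $k\ge1$, the teacher bias is a nonnegative combination of the vectors $t_i-\xi_i^j$ with $j<k$. The coefficients sum to some $\tilde\omega_k\ge(1-\gamma)\beta$. If the first labels are not all equal, coordinate $c_i$ of $t_i$ exceeds every other coordinate by at least $\beta K/N$. For every input and every $c\ne c_i$, it follows that
$$\tilde z_{c_i}-\tilde z_c\ge\tilde\omega_k\Big(\frac{\beta K}N-8D\Big)-4D\ge13D-8D-4D>0.$$
The teacher in the forced round thus predicts $c_i$ at every step. By induction, the two rounds coincide. ∎
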